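\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\kl}[2]{\mathrm{KL}\left(#1\|#2\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of PAC-Bayes for Linear Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Livni and Moran showed that a PAC-Bayes analysis of one-dimensional linear classifiers on an $n$-point domain needs $\Omega(\log^* n)$ examples, even if the prior depends on the data distribution. We determine the corresponding cost in every dimension, up to logarithmic factors. On the worst $n$-point domain in $\R^d$, a PAC-Bayes guarantee of error $\epsilon$ takes $\tilde\Theta(d\log^* n/\epsilon)$ examples. So the framework loses a factor of $\log^* n$ against the true sample complexity, and essentially nothing more.

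The upper bound is a post-processing theorem. The output of any algorithm that returns a linear classifier can be turned into a posterior that changes $\tilde O(d\log^* n)$ training predictions and has KL term $\tilde O(d\log^* n)$. The same holds for threshold networks of any depth, with the number of parameters in place of $d$.
\end{abstract}

\section{Introduction}

A PAC-Bayes bound \cite{McA,See} controls the error of a randomized classifier by its training error and its KL divergence from a prior. The prior may depend on the data distribution, which gives the framework much of its power. Livni and Moran \cite{LM} showed that this power has limits. Thresholds on $n$ points are learnable from a constant number of examples, yet no learner has a non-vacuous PAC-Bayes bound on all realizable distributions before it sees $\Omega(\log^* n)$ examples.

This leaves open how serious the limitation is. If $\log^* n$ is the whole loss, then PAC-Bayes explains linear classification at any realistic precision. But the loss could grow with the dimension $d$, and the known bounds allow it to grow polynomially. A uniform prior on the linear dichotomies gives a KL term of $O(d\log n)$, which is of order $d^2$ already on the Boolean cube. Bounds in terms of the Littlestone dimension \cite{PNG,MY} do no better, since that dimension is also of order $d^2$ on the cube. A bound of $O(d\log m)$ for $m$ examples is available if the \emph{learner} knows the marginal distribution \cite{BMNSY}, but that assumption removes the limitation altogether.

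Differential privacy offers another route to low-information learners. For thresholds it achieves $\tilde O(\log^* n)$ examples \cite{CLNSS}. For halfspaces on a grid, the work that began with \cite{BMNS} has reached $\tilde O(d^{2.5})\cdot2^{O(\log^* n)}$ examples \cite{KMST} and $\tilde O(d^{5.5}\log^* n)$ examples \cite{NTY}. We know of no earlier bound that is nearly linear in $d$ on the Boolean cube.

In this work we show that $\log^* n$ is the whole loss, up to logarithmic factors. We construct a posterior, from the sample alone, whose KL term is $\tilde O(d\log^* n)$ on every $n$-point subset of $\R^d$. No margin or bound on the coordinates is assumed. The construction composes across the units of a threshold network, so PAC-Bayes also recovers the classical bound of Baum and Haussler \cite{BH}, up to the same factors. We then show that the product $d\log^* n$ is necessary for all learners, proper or not.

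Our main tool is a form of sample compression \cite{LW} with redundancy. The retained examples are split into four parts, and any three parts must suffice to approximate the posterior. Such a scheme always has a small KL term. Most of the work goes into building one of nearly linear size.

\section{Preliminaries}
\subsection{Problem Setup}

Let $\X\subseteq\R^d$ be a set of $n$ points. A hypothesis is a map $h:\X\to\{\pm1\}$. Its $0/1$-loss on a distribution $D$ is $\Loss_D(h)$, and its loss on a sample $S$ is $\Loss_S(h)$. A learner maps $S\sim D^m$ to a \emph{posterior} $Q_S$ over hypotheses, whose losses are defined by averaging. The learner knows $\X$ but not $D$.

\paragraph{Linear classifiers and threshold networks.}
A linear classifier is a map $x\mapsto\mathrm{sign}(\ip wx+w_0)$. We call $D$ \emph{realizable} if some linear classifier has zero loss on it. A \emph{threshold network} is an acyclic network in which each unit applies a linear classifier to a nonempty set of input coordinates and outputs of earlier units. Its parameter vector $\theta\in\R^W$ lists all weights and biases. A linear classifier is a network with $W=d+1$.

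Our posteriors and priors are distributions over parameters. Passing to hypotheses can only decrease their KL divergence.

\paragraph{Notation.}
Norms are Euclidean for vectors and spectral for matrices. For $\ell\in\R^d$ we write $e^\ell$ for the diagonal matrix with entries $e^{\ell_a}$. The principal submatrix of $G$ on an index set $U$ is $G[U]$, and the restriction of a vector is $v[U]$. All implied constants are absolute. The notation $\tilde O$ hides factors polylogarithmic in its argument and in the sample size.

\subsection{PAC-Bayes Bounds}

We use the following consequence of the PAC-Bayes-kl inequality.

\begin{theorem}[\cite{McA,See,Mau}]\label{thm:pb}
Fix $D$ and a prior $P$, which may depend on $D$. With probability at least $1-\delta$ over $S\sim D^m$, every posterior $Q$ satisfies
\[
\Loss_D(Q)\le\Loss_S(Q)+O\bigl(\sqrt{\Loss_S(Q)\Delta}+\Delta\bigr),
\qquad \Delta=\frac{\kl QP+\ln(2m/\delta)}m .
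\]
\end{theorem}

To give error $\epsilon$, a bound of this kind needs a KL term of $O(\epsilon m)$. This motivates the following definition.

\begin{definition}
The \emph{PAC-Bayes sample complexity} of $\X$ at accuracy $\epsilon$ is the least $m$ for which some learner has the following property. For every realizable $D$ there is a prior $P$ such that, with probability at least $9/10$, both $\Loss_D(Q_S)<\epsilon$ and $\kl{Q_S}P<\epsilon m$.
\end{definition}

\section{Main Results}

Proofs appear in Section~\ref{sec:proofs}.

\begin{theorem}[Upper Bound]\label{thm:upper}
Fix an $n$-point domain $\X$, a threshold network architecture with $W$ parameters, and $m\ge2$. There are a number
\[
k=O\bigl(W(\log^* n+\log m)\log m\bigr)
\]
and a map that takes $\mathbf x\in\X^m$ and $\theta\in\R^W$ to a posterior $Q_{\mathbf x,\theta}$, with the following properties.
\begin{enumerate}
\item Outside a set of at most $k$ entries of $\mathbf x$, every network in the support of $Q_{\mathbf x,\theta}$ agrees with $\theta$.
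\item For every distribution $D_\X$ on $\X$ there is a prior $P$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$ over $\mathbf x\sim D_\X^m$,
\[
\kl{Q_{\mathbf x,\theta}}P\le k+3\ln(1/\delta)\qquad\text{for all }\theta .
\]
\end{enumerate}
\end{theorem}

The parameter $\theta$ may come from any training algorithm, and the prior depends neither on that algorithm nor on the labels. Take $\theta$ to be an empirical risk minimizer and apply Theorem~\ref{thm:pb} with constant confidence. This gives error $\tilde O(W\log^* n/m)$ when $\theta$ fits the sample. In general it gives error at most $\Loss_S(\theta)+\tilde O(\sqrt{W\log^* n/m})$.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are constants $c,n_0>0$ such that for all $d\ge2$ and $n\ge\max(d^2,n_0)$, some $n$-point domain in $\R^d$ has the following property. Let $\epsilon\le1/16$ and $m\le cd\log^* n/\epsilon$. For every learner there is a realizable $D$ such that, for every prior $P$, with probability at least $1/4$,
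\[
\Loss_D(Q_S)\ge\epsilon\qquad\text{or}\qquad\kl{Q_S}P\ge cd\log^* n\ge\epsilon m .
\]
\end{theorem}

\begin{corollary}
For $d,n,\epsilon$ as in Theorem~\ref{thm:lower}, the largest PAC-Bayes sample complexity of an $n$-point domain in $\R^d$ is $\tilde\Theta(d\log^* n/\epsilon)$.
\end{corollary}

In particular, $\tilde O(d/\epsilon)$ examples suffice on the Boolean cube, and on every grid whose coordinates have polynomially many bits.

\section{Technical Overview}

A linear classifier can be described by $d+1$ training examples. This does not bound the KL term, because the prior cannot see those examples. Things change if two \emph{disjoint} sets of examples describe nearly the same posterior. The two sets are independent, so whatever they agree on must be typical of $D$, and the prior can anticipate it.

One could fix the coordinates of $w$ one at a time, each by a one-dimensional argument. But the feasible range of a single coordinate is the value of a linear program, which depends on up to $d$ examples. Spending that many fresh examples per coordinate costs $d^2$ in total. We instead reuse a few disjoint bases for all coordinates.

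\paragraph{Technical Comparison with Earlier Work.}
Several ingredients are adapted from earlier work.
\begin{itemize}
\item[(i)] Lemma~\ref{lem:red} is a high-probability relative of the leave-one-out bounds on mutual information in \cite{FS}.
\item[(ii)] Lemma~\ref{lem:scale} uses a capped version of Forster's transform \cite{For}, as in Maronna's estimators of scatter \cite{Mar}.
\item[(iii)] Lemma~\ref{lem:int} uses the recursion on tree depths from private threshold learning \cite{BNSV,KLMNS}.
\item[(iv)] Theorem~\ref{thm:lower} combines the Ramsey argument of \cite{ALMM,LM} with a minimax and direct-sum argument. The latter was used for proper consistent learners in \cite{NSY}.
\end{itemize}
The main new step is the tree construction in the proof of Lemma~\ref{lem:comp}.

\subsection{Proof Sketch and Key Definitions}

\begin{definition}[Decoder]
A \emph{decoder} $F$ maps a sequence of points of $\X$ and a binary \emph{advice} string to a distribution over parameters. Given $\mathbf x$ and disjoint index sets $I_1,\dots,I_4$, called \emph{parts}, we write $\mathbf x_{-z}$ for the subsequence indexed by the three parts other than $I_z$.
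\end{definition}

\begin{lemma}[Redundancy]\label{lem:red}
Fix a decoder $F$, a distribution $D_\X$, and integers $s,B\ge1$ and $m\ge2$. There is a prior $P$ such that, for every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$ over $\mathbf x\sim D_\X^m$. For all parts of total size at most $s$, all $\alpha_1,\dots,\alpha_4\in\{0,1\}^B$ and all $Q$,
\[
\kl QP\le\sum_{z=1}^4\kl Q{F(\mathbf x_{-z},\alpha_z)}+O(s\log m+B)+3\ln(1/\delta).
\]
\end{lemma}

\paragraph{Finding disjoint bases.}
Our posterior will be uniform on an ellipsoid of weight vectors. The next lemma shows that, after giving up on a few examples, many disjoint bases describe the same ellipsoid.

\begin{lemma}[Scaling]\label{lem:scale}
Let $u_1,\dots,u_m\in\R^d$ and $T\ge2$. There are $t_1,\dots,t_m\in(0,1]$, all but $O(dT\log(dT))$ of them equal to $1$, and $d\times d$ matrices $M_1,\dots,M_T$, such that $A=I+\sum_it_i^2u_iu_i^\top$ satisfies
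\[
M_jM_j^\top\preceq A\preceq 2Td(m+d)\,M_jM_j^\top\qquad\text{for all }j.
\]
Each column of $M_j$ is a standard unit vector or one of the vectors $t_iu_i$, and no index $i$ is used twice.
\end{lemma}

A decoder that holds the examples of one basis still needs the lengths of its $d$ columns. For integer inputs with $b$ bits, each length can be given up to a factor of two with $O(\log(dbm))$ bits of advice. On a general domain this is too expensive, and the examples themselves must supply the scales.

\paragraph{Agreeing on one scale.}
Suppose that many groups of examples each know a number in an acceptable interval. Then two random halves of the groups can agree on a number in that interval, with little advice.

\begin{lemma}[Two-Color Interior Point]\label{lem:int}
For every ordered set of size $N\ge2$ there is a map $\Lambda$ from subsets to subsets, with $|\Lambda(Y)|\le(|Y|+2)^{O(\log^* N)}$, such that the following holds. Let $y_1,\dots,y_R$ be elements, not necessarily distinct, and color each index red or blue independently and uniformly. With probability at least $1-2^{O(\log^* N)}(3/4)^{R/2}$, the set $\Lambda(Y_{\rm red})\cap\Lambda(Y_{\rm blue})$ meets $[\min_i y_i,\max_i y_i]$.
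\end{lemma}

\paragraph{Agreeing on all scales.}
A group will consist of two bases and some further examples. It gives inequalities between the unknown log-scales, which we record as a directed graph. If every group's graph is strongly connected, then every group can bracket each difference of log-scales, and Lemma~\ref{lem:int} applies.

Otherwise some group has a directed cut. Its two bases then agree on a subspace to high accuracy, and stretching one side of the cut affects few examples. We therefore do not need to know that relative scale precisely. We recurse in the subspace and in the quotient. Each decoder holds at least one of the two bases, so it can follow the recursion. This leads to the main lemma.

\begin{lemma}[Redundant Compression]\label{lem:comp}
Let $\X\subseteq\R^d$ have $n$ points, where $d\ge2$, and let $m\ge2$. There are $R=O(\log^* n+\log m)$ and a decoder $F$ with the following property. Let $\mathbf x$ be a sequence of at most $m$ points, and let $w^*$ satisfy $\ip{w^*}{x_i}\neq0$ for all $i$. Then there are a set of $O(dR\log m)$ \emph{discarded} indices, four parts made of $O(dR)$ discarded indices, and a distribution $Q$ on $\R^d$, such that:
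\begin{enumerate}
\item $\mathrm{sign}\ip w{x_i}=\mathrm{sign}\ip{w^*}{x_i}$ for all $w$ in the support of $Q$ and all $i$ that are not discarded.
\item For each $z\in[4]$, some advice $\alpha_z$ of $O(dR\log m)$ bits gives $\kl Q{F(\mathbf x_{-z},\alpha_z)}=O(d\log m)$.
\end{enumerate}
\end{lemma}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:upper}}

If $W>m$, take $k\ge m$ and use one fixed distribution as both posterior and prior. So assume $W\le m$.

Append a constant coordinate to the input of each unit. This input ranges over a set of at most $n2^W$ points that does not depend on the parameters, and $\log^*(n2^W)=O(\log^* n+\log m)$. By shifting the biases of $\theta$ slightly, we may assume that no unit has a tie on any point of $\mathbf x$.

Process the units in topological order. Apply Lemma~\ref{lem:comp} to each unit, using its inputs under $\theta$ on the examples not yet discarded. Let $Q_{\mathbf x,\theta}$ be the product of the resulting distributions. By induction over the units, every network in its support agrees with $\theta$ at a unit on all examples not discarded by that unit or an earlier one. With $R=O(\log^* n+\log m)$, at most $O(WR\log m)$ examples are discarded. This proves Item~1.

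Let $I_z$ be the union of the $z$-th parts of all units. These sets are disjoint, since discarded examples are never reused. The network decoder samples the units in order. For each unit, the advice points to its retained examples. The decoder computes their inputs from the weights sampled so far and then calls the unit's decoder.

Under $Q_{\mathbf x,\theta}$ these computed inputs are always correct. By the chain rule, the divergence from $Q_{\mathbf x,\theta}$ to each of the four decoded distributions is $O(W\log m)$. Lemma~\ref{lem:red}, with $s=O(WR)$ and $B=O(WR\log m)$, proves Item~2. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}

Let $R=\lceil C(\log^* n+\log m)\rceil$ for a large constant $C$. We may assume $dR\le m$, since otherwise we can discard everything. We fix one unit vector $w^*$ for each sign pattern, and make every later choice by a fixed rule. There are then at most $(2n+1)^m$ possible inputs.

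Write $\sigma(x)=\mathrm{sign}\ip{w^*}x$. Entries of $\mathbf x$ with different indices count as different points. We call $F$ applied to $\mathbf x_{-z}$ ``decoder $z$''. On malformed advice it returns a fixed distribution.

\paragraph{Step 1: Triangular frames.}
Apply Lemma~\ref{lem:scale} to $u_i=x_i/|\ip{w^*}{x_i}|$ with $T=2R$. Discard the points with $t_i<1$ and the points used in the bases. Call the others \emph{test points}.

\begin{claim}\label{cl:frames}
The columns of each $M_j$ can be ordered so that $M_j$ has an LU factorization, with unit lower triangular factor $L_j$, and so that the following holds for some $\ell\in\R^d$ and $K=\Theta(d^2\log m)$.
\begin{enumerate}
\item The matrices $G_{ij}=e^{-\ell}L_i^{-1}L_je^{\ell}$ satisfy $\|G_{ij}-I\|\le100^{-d}$.
\item Let $v_1(x)$ be $e^{-\ell}L_1^{-1}x$ scaled to unit length. Some unit vector $\omega_0$ satisfies $\sigma(x)\ip{\omega_0}{v_1(x)}\ge e^{-K}$ for all test points $x$.
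\end{enumerate}
The number $K$ depends only on $d$ and $m$, and its implied constant may be taken as large as we wish.
\end{claim}

The claims are proved after the construction. Put $v_j(x)=G_{j1}v_1(x)$. The factor $L_j$ does not depend on the lengths of the columns of $M_j$, so a decoder that holds basis $j$ can compute it. The vector $\ell$ is unknown to the decoders. Let $H$ be an integer that bounds all differences $|\ell_a-\ell_b|$ over all possible inputs.

\paragraph{Step 2: A tree of cuts.}
Pair the bases into $R$ \emph{groups}, and denote the two bases of group $g$ by $g$ and $g'$. Assign each test point to a group, in a way chosen in Claim~\ref{cl:lost}.

We build a binary tree. A node carries a set $U\subseteq[d]$, matrices $G_{ij}$ indexed by $U\times U$, and some test points with vectors $v_j(x)\in\R^U$. These satisfy $G_{ij}G_{jk}=G_{ik}$ and $v_i(x)=G_{ij}v_j(x)$. The root has $U=[d]$ and the data of Step~1.

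At a node $U$, group $g$ has a directed multigraph on $U$. For $a\ne b$ it contains:
\begin{itemize}
\item an edge $a\to b$ of length $-\ln|(G_{g'g})_{ba}|$;
\item an edge $a\to b$ of length $-\ln|v_g(x)_b|$, for each test point $x$ of the node that is assigned to $g$ and has $|v_g(x)_a|\ge e^{-2K}$.
\end{itemize}
Let $r_U\in[0,\infty]$ be the least $r\ge0$ such that, in every group, the edges of length at most $r$ make $U$ strongly connected. Define
\[
s_U=\min(r_U,c_U),\qquad
c_U=\begin{cases}H&\text{at the root},\\ s_{\mathrm{parent}(U)}-K&\text{otherwise}.\end{cases}
\]
Call $U$ \emph{tight} if $s_U=r_U$. If $s_U\le10K$, then $U$ is a leaf. In particular, singletons are leaves.

Otherwise there are a group $p$ and a partition $U=U_0\cup U_1$ into nonempty sets, such that $p$ has no edge of length less than $s_U$ from $U_0$ to $U_1$. These two sets are the children of $U$. Each test point $x$ of the node is treated as follows.
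\begin{itemize}
\item It goes to $U_1$ if $|v_p(x)_a|<e^{-2K}$ for all $a\in U_0$.
\item Failing that, it goes to $U_0$ if $|v_p(x)_b|\le e^{-s_U}$ for all $b\in U_1$.
\item Failing both, it is \emph{lost}, and we discard it.
\end{itemize}
The data of the children are given by the following formulas, with $q=p$:
\begin{equation}\label{eq:child}
\begin{aligned}
U_0:&\quad G^{0}_{ij}=G_{iq}[U_0]\,G_{jq}[U_0]^{-1},& v^{0}_j&=G_{jq}[U_0]\,v_q[U_0],\\
U_1:&\quad G^{1}_{ij}=G_{qi}[U_1]^{-1}G_{qj}[U_1],& v^{1}_j&=G_{qj}[U_1]^{-1}v_q[U_1].
\end{aligned}
\end{equation}
The largest distance of a matrix $G_{ij}$ from $I$ at most triples at each level. At depth $t<d$ it is therefore at most $3^t100^{-d}$. It follows that every vector $v_j(x)$ has norm at most $2$, and that every edge has length greater than $-1$.

\begin{claim}\label{cl:lost}
For some assignment of test points to groups, only $O(dR\log m)$ points are lost.
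\end{claim}

\paragraph{Step 3: Following the tree.}
Each group will be colored red or blue. For a red group, basis $g$ and the retained test points of $g$ go to $I_1$, and basis $g'$ goes to $I_2$. Blue groups use $I_3$ and $I_4$ in the same way. Each decoder then holds all groups of one color, and at least one basis of every group.

The advice specifies the ordered bases, the tree, its tight nodes, and the group $p$ at each internal node. A decoder evaluates \eqref{eq:child} for the bases and points that it holds. It uses $q=p$ if it holds basis $p$, and $q=p'$ otherwise. Write $\tilde G_{ij}$ and $\tilde v_j(x)$ for the results.

The decoder does not know $\ell$, but \eqref{eq:child} commutes with diagonal changes of coordinates. Starting from $L_i^{-1}L_j$ and $L_j^{-1}x$, it can therefore compute $e^\ell\tilde G_{ij}e^{-\ell}$ and a positive multiple of $e^\ell\tilde v_j(x)$ at each node.

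\begin{claim}\label{cl:follow}
At both children of an internal node $U$, the errors $\|\tilde G_{ij}-G_{ij}\|$ and $\|\tilde v_j(x)-v_j(x)\|$ are $O(de^{-s_U})$.
\end{claim}

\paragraph{Step 4: Common scales.}
Order $[d]$ so that $U_0$ precedes $U_1$ at every internal node.

\begin{claim}\label{cl:scales}
There are a coloring of the groups, at most $2d$ retained test points per group, and vectors $\hat\ell,\gamma\in\R^d$ with the following properties.
\begin{enumerate}
\item Every decoder can compute $\hat\ell$ from $O(dR\log m)$ bits of advice.
\item $\|\ell-\gamma-\hat\ell\|_\infty\le1$.
\item $\gamma$ is non-decreasing in the order, is constant on each leaf, and varies by at most $s_U/2$ on each internal node $U$.
\end{enumerate}
\end{claim}

Discard the retained test points. The vector $\gamma$ is the stretch that moves $\ell$ to scales on which the decoders agree. The next claim says that this stretch does no harm.

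\begin{claim}\label{cl:map}
There are an invertible matrix $Z$ and a unit vector $\omega$ such that
\[
\sigma(x)\ip\omega{Zx}\ge e^{-K}\|Zx\|/8
\]
for all test points that are not lost. Every decoder can compute a matrix $\tilde Z$ with $\|\tilde ZZ^{-1}\|\le6$ and $\|Z\tilde Z^{-1}\|\le6$.
\end{claim}

\paragraph{Step 5: The posterior.}
Apply Lemma~\ref{lem:scale} again, with $T=2$, to the vectors $u_x=Zx/|\ip\omega{Zx}|$ of the remaining test points. Write $t_x$, $A$, $M_1$ and $M_2$ for the new output. Add the points of $M_1$ to $I_1$ and those of $M_2$ to $I_3$. Discard these points and those with $t_x<1$. In total we have discarded $O(dR\log m)$ points, and the parts contain $O(dR)$ points.

Let $Q$ be the law of $w=Z^\top\omega'$, where $\omega'$ is uniform on the ellipsoid
\[
\mathcal E=\{\omega':(\omega'-\omega)^\top A(\omega'-\omega)\le1/4\}.
\]
On $\mathcal E$ we have $\|\omega'\|\le3/2$ and $|\ip{\omega'-\omega}{t_xu_x}|\le1/2$. Since $\ip\omega{u_x}=\sigma(x)$, Item~1 of the lemma follows.

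Each decoder holds the points of some $M\in\{M_1,M_2\}$. For such a point, write $t_xu_x=c_xZx$ with $c_x>0$. The norm of this vector is at most $8e^K$. It is also at least $m^{-O(1)}$, because $MM^\top\succeq m^{-O(1)}I$. The integer $\lfloor\log_2\|c_x\tilde Zx\|\rfloor$ therefore takes $O(\log m)$ bits of advice, and it yields a number $\tilde c_x\in[c_x/2,c_x]$.

The decoder outputs the uniform distribution on
\[
\bigl\{w:\ \|\tilde Z^{-\top}w\|\le9,\quad |\ip w{\tilde c_xx}|\le3/2\text{ for all points $x$ of }M\bigr\}.
\]
This set contains $Z^\top\mathcal E$. Conversely, if $Z^\top\omega'$ lies in the set, then $\|\omega'\|\le54$ and $|\ip{\omega'}{t_xu_x}|\le3$ for the points of $M$. Hence $\|M^\top\omega'\|^2=O(d)$, and so $\omega'^\top A\omega'\le m^{O(1)}$. The two volumes thus differ by a factor of $m^{O(d)}$. The KL divergence is the logarithm of this factor, which proves Item~2. \qed

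\subsubsection{Proof of Claim~\ref{cl:frames}}

Write the matrix of Step~1 as $A=Le^{2\ell^0}L^\top$, with $L$ unit lower triangular. The singular values of $V=e^{-\ell^0}L^{-1}M_j$ lie in $[m^{-O(1)},1]$. So its entries are at most $1$ in absolute value, and $|\det V|\ge m^{-O(d)}$.

Expand the determinant along the last row. Some column can be deleted so that the remaining minor on the first $d-1$ rows is at least $|\det V|/d$ in absolute value. Put that column last and repeat. All leading principal minors are then at least $m^{-O(d)}$ in absolute value.

It follows that $V$ has an LU factorization. The entries of its unit lower factor $L'_j$ are minors of $V$ divided by leading minors. They are therefore bounded by $e^\kappa$, where $\kappa=C'd\ln m$ and $C'$ is a large constant. The unit lower factor of $M_j$ is $L_j=Le^{\ell^0}L_j'e^{-\ell^0}$.

Set $\ell_a=\ell^0_a+2\kappa a$. The entries of $e^{-\ell}L^{-1}L_je^\ell$ below the diagonal are then at most $e^{-\kappa}$ in absolute value. This gives Item~1.

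For a test point we have $|\ip{w^*}{u_i}|=1$ and $\|e^{-\ell^0}L^{-1}u_i\|\le1$, so $\|e^{-\ell}L_1^{-1}u_i\|\le2$. Also $w^{*\top}Aw^*\le m+1$, so $\|e^\ell L_1^\top w^*\|\le2e^{2\kappa d}\sqrt{m+1}$. Normalizing $e^\ell L_1^\top w^*$ gives Item~2 with $K=3\kappa d$. \qed

\subsubsection{Proof of Claim~\ref{cl:lost}}

Assign the test points independently and uniformly. The \emph{transcript} of Step~2 consists of the tree of sets, together with $p$ and $s_U$ at each internal node. The transcript determines the matrices, test points and vectors at every node, without reference to the assignment. It therefore determines which points are lost, and where.

There are $d^{O(d)}$ trees and at most $R^d$ choices of groups. Given the transcript above an internal node $U$, the value $s_U$ is either $c_U$ or one of at most $R(m+1)d^2$ possible edge lengths. So there are $m^{O(d)}$ transcripts.

A point lost at $U$ cannot be assigned to the group $p$ of that node, for it would give $p$ an edge of length less than $s_U$ from $U_0$ to $U_1$. A fixed transcript that loses $t$ points thus occurs with probability at most $(1-1/R)^t$. By a union bound, with positive probability only $O(dR\log m)$ points are lost. \qed

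\subsubsection{Proof of Claim~\ref{cl:follow}}

We use induction from the root, where there is no error. At any other node $U$ we have $s_{\mathrm{parent}(U)}\ge s_U+K$, so the errors at $U$ are at most $e^{-s_U}$. The formulas \eqref{eq:child} are $O(1)$-Lipschitz on matrices near $I$ and bounded vectors. It therefore suffices to compare $q=p$ with $q=p'$ on exact data.

Put $J=G_{p'p}$, so that $G_{ip'}=G_{ip}J^{-1}$, $G_{p'i}=JG_{pi}$ and $v_{p'}=Jv_p$. By the choice of the cut, the block of $J$ with rows $U_1$ and columns $U_0$ has norm at most $de^{-s_U}$. For a point sent to $U_0$, the vector $v_p[U_1]$ obeys the same bound. Replacing this block and this vector by zero costs $O(de^{-s_U})$.

After the replacement we have
\[
(G_{ip}J^{-1})[U_0]=G_{ip}[U_0]\,J[U_0]^{-1},\qquad (JG_{pi})[U_1]=J[U_1]\,G_{pi}[U_1].
\]
Also $(Jv_p)[V]=J[V]\,v_p[V]$ for a point sent to the child $V$. The factors $J[U_0]$ and $J[U_1]$ now cancel in \eqref{eq:child}, so both choices of $q$ give the same result. \qed

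\subsubsection{Proof of Claim~\ref{cl:scales}}

\paragraph{Choosing edges.}
Fix a group $g$ and go through the tight nodes from the bottom up. At a tight node $U$, contract each maximal tight proper descendant to a vertex. Suppose $t$ vertices remain. The edges of length at most $s_U$ connect them strongly, and an in-tree and an out-tree do so with at most $2(t-1)$ edges. Choose these edges.

The numbers $t-1$ sum to at most $d-1$, so at most $2d$ edges are chosen. Retain the test points that define them. Every tight node $U$ is now strongly connected by edges chosen at $U$ or below it.

\paragraph{Each edge gives an inequality.}
Let $a\to b$ be chosen at $U$, with length $c\in(-1,s_U]$. According to its type, consider one of the numbers
\[
\ln|(e^\ell G_{g'g}e^{-\ell})_{ba}|=\ell_b-\ell_a-c,
\qquad
\ln\frac{|(e^\ell v_g(x))_b|}{|(e^\ell v_g(x))_a|}=\ell_b-\ell_a-c-\ln|v_g(x)_a| .
\]
Subtract $2K+1$ and round down. Since $e^{-2K}\le|v_g(x)_a|\le2$, the resulting integer lies in
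\begin{equation}\label{eq:edge}
[\,\ell_b-\ell_a-s_U-3K,\ \ \ell_b-\ell_a\,].
\end{equation}

The entries involved are at least $\min(e^{-s_U},e^{-2K})$ in absolute value. If $U$ is not the root, then $s_{\mathrm{parent}(U)}\ge\max(s_U+K,10K)$. By Claim~\ref{cl:follow}, a decoder's versions of these entries are correct up to a factor of two. A decoder that holds $g$ can thus recover the integer exactly, from the name of the edge and $O(1)$ further bits.

\paragraph{Each group brackets each difference.}
Let $a,b$ be consecutive in the order, let $U$ be the lowest node containing both, and put $\Delta=\ell_b-\ell_a$.

Suppose first that $U$ or one of its ancestors is tight. The nearest such node $U^*$ has $s_{U^*}\le s_U+dK$. Sum the integers \eqref{eq:edge} along simple paths of chosen edges in $U^*$, one from $a$ to $b$ and one from $b$ to $a$. This gives a lower bound and an upper bound on $\Delta$.

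If there is no such node, then $H\le s_U+dK$, and we use the bounds $\pm H$. In both cases a decoder that holds $g$ knows an interval that contains $\Delta$ and has length $O(d^2)(s_U+K)$.

Divide this interval into $\Theta(d^3K)$ equal pieces, and let $\xi_g$ be the last division point that is at most $\Delta$. Naming it takes $O(\log m)$ bits. With enough pieces,
\begin{equation}\label{eq:target}
0\le\Delta-\xi_g\le\begin{cases}s_U/(2d)&\text{if $U$ is internal},\\ 1/d&\text{if $U$ is a leaf}.\end{cases}
\end{equation}

\paragraph{Agreement.}
The numbers $\xi_g$ do not depend on the coloring. Over all inputs they range over a fixed set of size $N\le(2n+1)^mRd$, and $\log^* N=O(\log^* n+\log m)$.

Apply Lemma~\ref{lem:int} in this set and take a union bound over the $d-1$ consecutive pairs. For large $C$, some coloring gives every pair a number $\xi$ that lies in both lists and between two of the $\xi_g$. This number also satisfies \eqref{eq:target}. Each decoder can compute one of the two lists, so $O(\log^* N\log R)$ further bits identify $\xi$. The total advice is $O(dR\log m)$ bits.

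At the first coordinate in the order, let $\hat\ell$ be $0$ and let $\gamma$ equal $\ell$. For consecutive $a,b$, set $\hat\ell_b-\hat\ell_a=\xi$. Set $\gamma_b-\gamma_a=\Delta-\xi$ if $U$ is internal, and $\gamma_b=\gamma_a$ if $U$ is a leaf. Items~2 and~3 follow from \eqref{eq:target}, because $s_U$ decreases down the tree. \qed

\subsubsection{Proof of Claim~\ref{cl:map}}

Define matrices from the leaves up, using the data of each node:
\[
\Psi^U_j=G_{1j}\ \text{ at a leaf},\qquad
\Psi^U_j=(\Psi^{U_0}_p\oplus\Psi^{U_1}_p)\,G_{pj}\ \text{ at an internal node}.
\]
They satisfy $\Psi^U_j=\Psi^U_iG_{ij}$. A decoder's matrices $\tilde\Psi^U_j$ are defined in the same way from $\tilde G$. It uses its own $q$ in place of $p$, and any basis that it holds in place of basis $1$. All these matrices are within $4(0.03)^d$ of $I$.

We omit the superscript at the root, and set
\[
Z=e^\gamma\Psi_je^{-\ell}L_j^{-1},\qquad
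\tilde Z=e^{-\hat\ell}\,(e^\ell\tilde\Psi_je^{-\ell})\,L_j^{-1}.
\]
The matrix $Z$ does not depend on $j$. A decoder can compute $\tilde Z$ for any basis $j$ that it holds.

\paragraph{The margin survives.}
Let $x$ be a test point that reaches a leaf, and let $\gamma_*$ be the value of $\gamma$ on that leaf. Put $y=\Psi_1v_1(x)$ and $y'=e^{-\gamma_*}e^\gamma y$. Then $Zx$ is a positive multiple of $y'$, and $y$ and $y'$ agree on the leaf.

At each internal node $U$ on the path of $x$,
\[
y[U]=\Psi^{U_0}_pv_p(x)[U_0]\ \oplus\ \Psi^{U_1}_pv_p(x)[U_1].
\]
If $x$ goes to $U_1$, then $\|y[U_0]\|\le2\sqrt d\,e^{-2K}$, and $\gamma\le\gamma_*$ on $U_0$. If $x$ goes to $U_0$, then $\|y[U_1]\|\le2\sqrt d\,e^{-s_U}$, and $\gamma\le\gamma_*+s_U/2$ on $U_1$. Since $s_U>10K$, summing over the path gives
\[
\|y-y'\|=O(d^{3/2}e^{-2K})\le e^{-K}/8 .
\]
Let $\omega$ be $\Psi_1^{-\top}\omega_0$ scaled to unit length. Then $\sigma(x)\ip\omega y\ge e^{-K}/2$, so $\sigma(x)\ip\omega{y'}\ge e^{-K}/4$. As $\|y'\|\le2$, the margin bound follows.

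\paragraph{The decoders agree on the norm.}
Put $E^U_j=\tilde\Psi^U_j(\Psi^U_j)^{-1}$, which is within $1/(2d)$ of $I$. At an internal node,
\[
E_j^U=(\tilde\Psi^{U_0}_q\oplus\tilde\Psi^{U_1}_q)\ \tilde G_{qj}G_{jp}\ (\Psi^{U_0}_p\oplus\Psi^{U_1}_p)^{-1}.
\]
The following statements hold up to an error of $O(de^{-s_U})$. By Claim~\ref{cl:follow}, the middle factor is $G_{qp}$. Its block with rows $U_1$ and columns $U_0$ vanishes, and its diagonal blocks are $G^0_{qp}$ and $G^1_{qp}$. Hence the same off-diagonal block of $E^U_j$ vanishes, and its diagonal blocks are $E^{U_0}_q$ and $E^{U_1}_q$.

Unroll this from the root. The errors at the ancestors of $U$ form a geometric sum, so $|(E_j)_{ba}|=O(de^{-s_U})$ for $a\in U_0$ and $b\in U_1$. Conjugation by $e^\gamma$ multiplies such an entry by at most $e^{s_U/2}$, which leaves it below $1/(2d)$. Every other entry has $\gamma_b\le\gamma_a$ and does not grow. Therefore $\|e^\gamma E_je^{-\gamma}-I\|\le1/2$. Finally,
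\[
\tilde ZZ^{-1}=e^{\ell-\gamma-\hat\ell}\cdot e^\gamma E_je^{-\gamma},
\]
so this matrix and its inverse have norm at most $2e<6$. \qed

\subsection{Proof of Lemma~\ref{lem:red}}

To sample from $P$, choose a length uniformly in $\{0,\dots,s\}$ and draw that many points from $D_\X$. Choose $B$ uniform bits, and sample from $F$ applied to these points and bits. Since $\X$ is finite, $P$ is a finite mixture.

Fix the parts and the advice strings. Almost surely $F(\mathbf x_{-z},\alpha_z)$ has a density $f_z$ with respect to $P$, and $\E_{\mathbf x}f_z\le\Gamma:=(s+1)2^B$ holds $P$-almost everywhere.

The Loomis--Whitney inequality for product measures \cite{Fin} says the following. If $g_1,\dots,g_4\ge0$ are functions of four independent variables and $g_z$ ignores the $z$-th variable, then $\E\prod_zg_z\le\prod_z(\E g_z^3)^{1/3}$. Hence
\[
\E_{\mathbf x}\int\prod_zf_z^{1/3}\,dP\le\Gamma^{4/3}.
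\]
There are at most $\Gamma'=(4m+1)^s2^{4B}$ choices of parts and strings. By Markov's inequality, with probability at least $1-\delta$ all the corresponding integrals are at most $\Gamma^{4/3}\Gamma'/\delta$.

We may assume that the four divergences are finite, so that $Q$ has a density $f$ with respect to $P$. Jensen's inequality gives
\[
\kl QP-\sum_z\kl Q{F(\mathbf x_{-z},\alpha_z)}
=3\,\E_Q\ln\frac{\prod_zf_z^{1/3}}f
\le3\ln\frac{\Gamma^{4/3}\Gamma'}\delta .
\]
This is the stated bound. \qed

\subsection{Proof of Lemma~\ref{lem:scale}}

Put $\lambda=1/(8T\ln(2dT))$, and minimize $\ln\det A-2\lambda\sum_i\ln t_i$ over $(0,1]^m$. The minimum is attained because $\det A\ge1$. The derivative with respect to $\ln t_i$ is $2(\lambda_i-\lambda)$, where $\lambda_i=t_i^2u_i^\top A^{-1}u_i$. So at the minimum $\lambda_i\le\lambda$, with equality whenever $t_i<1$. Since $\sum_i\lambda_i\le d$, at most $d/\lambda$ indices have $t_i<1$.

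We use the matrix Chernoff bound \cite{Tro}. Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\lambda$, whose mean is $\mu I$. Its least eigenvalue is below $\mu/2$ with probability at most $de^{-\mu/(8\lambda)}$.

Assign the indices independently and uniformly to $T$ classes. For each class, apply the bound with $\mu=1/T$ to
\[
A^{-1/2}\Bigl(I/T+\sum_{i\text{ in the class}}t_i^2u_iu_i^\top\Bigr)A^{-1/2},
\]
splitting the deterministic term into small summands. With probability at least $1/2$, every class satisfies $I+\sum_{i\text{ in the class}}t_i^2u_iu_i^\top\succeq A/(2T)$. Fix such an assignment.

Let $M_j$ be a basis of maximum volume among the standard unit vectors and the vectors $t_iu_i$ of class $j$. Clearly $M_jM_j^\top\preceq A$. By Cramer's rule, each vector $u$ of this family is $M_jc$ with $\|c\|_\infty\le1$, so $uu^\top\preceq dM_jM_j^\top$. Summing over the family gives the other inequality. \qed

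\subsection{Proof of Lemma~\ref{lem:int}}

For $N\le16$, let $\Lambda(Y)$ be the whole set. Otherwise, place the elements in order at the leaves of a complete binary tree of depth $b=\lceil\log_2N\rceil$. Let $\mathrm{dep}(y,y')\in\{0,\dots,b\}$ be the depth of the lowest common ancestor of $y$ and $y'$. Let $\Lambda'$ be the recursively defined map on $\{0,\dots,b\}$.

The list $\Lambda(Y)$ contains $Y$. For each $y\in Y$ and each $t<b$ in $\Lambda'(\{\mathrm{dep}(y,y'):y'\in Y\})$, it also contains the first and last elements below the ancestor of $y$ at depth $t+1$. This map is monotone in $Y$. There are $O(\log^* N)$ levels of recursion, and each multiplies the size bound by at most $3|Y|$.

Given $y_1,\dots,y_R$, descend from the root, always moving to a child that holds at least half of the current elements, counted with multiplicity. Then climb back along this path, revealing the colors below the current node, until a node $v$ has both colors below it. If $v$ is a leaf, its value lies in both lists and we are done.

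Otherwise, the child of $v$ on the path holds $g$ elements of one color, and $v$ holds at most $2g$ elements. If there is no such $v$, we fail and let $g$ be the total number of elements. In either case $\Pr[g\ge j]\le2^{1-j}$, since the first $j$ revealed colors must agree.

Remove the elements below $v$. Replace every other element by the depth of its lowest common ancestor with $v$, and recurse. The colors of these elements are still unrevealed.

Suppose the recursion returns $t$, which is then smaller than the depth of $v$. Let $v'$ be the node at depth $t+1$ on the path from the root to $v$. There is a red element and a blue element below $v$, so by monotonicity both lists contain the first and last elements below $v'$. Some $y_i$ lies below $v'$ and some other $y_i$ does not. One of these two list elements therefore lies between them.

We fail only if we run out of elements, which requires the values $g$ to sum to at least $R/2$. Conditionally on the earlier levels, $\E(4/3)^g\le2$. Markov's inequality bounds the failure probability by $2^{O(\log^* N)}(3/4)^{R/2}$. \qed

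\subsection{Proof of Theorem~\ref{thm:lower}}

Put $d'=\lfloor d/2\rfloor$ and $n'=\lfloor(n-1)/d'\rfloor\ge\sqrt n$. Let $t=\lfloor c_0\log^* n'\rfloor$ for a small constant $c_0$. For large $n_0$ we have $t\ge2$. Put $\rho=e^{-8t}/t$.

A \emph{tracer} is a pair $(D,\varphi)$. Here $D$ is uniform on a subset of $[n']$ and is labelled by a threshold. The map $\varphi$ sends each hypothesis to a subset of $[n']$ of $D$-measure at most $\rho$.

\begin{claim}\label{cl:trace}
There is a distribution over tracers with the following property. Let $h$ be the output of any randomized algorithm on $t$ examples from $D$. With probability at least $0.95$, either $\Loss_D(h)\ge1/4$ or $\varphi(h)$ contains one of the examples.
\end{claim}

\begin{proof}
Both sides have finitely many pure strategies. By the minimax theorem it suffices to find one tracer for each algorithm.

Let $q=2\lceil1/\rho\rceil$ and $b=1000q^3$. Color each $(t+2)$-subset of $[n']$ as follows. For every way of forming an ordered labelled sample from $t$ of its elements, record $\E[h(x)h(x')]$ for the other two elements, rounded down to a multiple of $1/b$.

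By the Erd\H os--Rado theorem \cite{ER}, an $r$-coloring of $(t+2)$-subsets has a homogeneous set of size $s>t+2$ once the universe has size at least a tower of height $t+2$ with $3sr\log r$ on top. Here $r\le(2b+1)^{(t+2)!2^t}$. For small $c_0$ we therefore get a homogeneous set of size $qb$.

Let $D$ be uniform on this set, with the threshold in the middle. Divide the set into $q$ consecutive blocks of size $b$, and let $a_i$ be the average of $h$ on block $i$. Call $i$ a \emph{jump} if $|a_i-a_{i+1}|>1/(2q)$. Let $\varphi(h)$ consist of the two blocks at the first jump, or be empty if there is none. If $\Loss_D(h)<1/4$, then the averages of $h$ on the two halves differ by more than $1$, so there is a jump.

The $t$ examples are distinct with probability at least $0.99$. Fix such a sample, and two adjacent blocks that it misses. By homogeneity, the values $\E[h(x)h(x')]$ for distinct $x,x'$ in these blocks agree up to $1/b$. Expanding the square gives $\E(a_i-a_{i+1})^2\le8/b$. The probability that any such pair of blocks has a jump is thus at most $32q^3/b<0.04$. Outside these events, every jump has an example in one of its two blocks.
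\end{proof}

Let $e_1,\dots,e_d$ be the standard unit vectors. The domain consists of the origin and the points $xe_{2i-1}+e_{2i}$ for $x\in[n']$ and $i\in[d']$, padded arbitrarily to $n$ points. A linear classifier can realize any $d'$ thresholds on these copies of $[n']$ while labelling the origin $-1$.

Draw independent tracers $(D_i,\varphi_i)$ from Claim~\ref{cl:trace}. Let $D$ give mass $16\epsilon/d'$ to each $D_i$ and the rest to the origin. Choose $c$ so that $cd\log^* n\le td'/160$. Each copy then receives at most $t/10$ examples in expectation, and more than $t$ with probability at most $0.1$.

For $h\sim Q_S$, call copy $i$ \emph{wrong} if $\Loss_{D_i}(h)\ge1/4$, and \emph{traced} if $S$ meets $\varphi_i(h)$. An algorithm given $t$ examples from $D_i$ can simulate the other copies and run the learner, unless copy $i$ needs more than $t$ examples. Its unused examples meet $\varphi_i(h)$ with probability at most $t\rho<0.01$. By Claim~\ref{cl:trace}, each copy is therefore wrong or traced with probability at least $3/4$.

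Fix tracers for which the expected fraction of such copies is at least $3/4$. With probability at least $1/2$ over $S$, the $Q_S$-average of this fraction is at least $1/2$. Let $N(h,S)$ be the number of examples in $\bigcup_i\varphi_i(h)$. On this event, either the average fraction of wrong copies or that of traced copies is at least $1/4$. That is,
\begin{equation}\label{eq:either}
\Loss_D(Q_S)\ge\epsilon\qquad\text{or}\qquad\E_{h\sim Q_S}N(h,S)\ge d'/4 .
\end{equation}

For fixed $h$ we have $\E_Se^{8tN(h,S)}\le\exp(16\epsilon m\rho e^{8t})\le e^{d'/10}$. Let $P$ be any prior. By the Markov and Donsker--Varadhan inequalities, with probability at least $3/4$,
\[
8t\,\E_{h\sim Q_S}N(h,S)\le\kl{Q_S}P+d'/10+\ln4 .
\]
This and \eqref{eq:either} hold together with probability at least $1/4$. In the second case of \eqref{eq:either} they give $\kl{Q_S}P\ge td'\ge cd\log^* n$. \qed

\section{Discussion}

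We have shown that, for linear classifiers, the limitation found by Livni and Moran is the only one up to logarithmic factors, and that it multiplies the dimension. By a change of features, the upper bound also applies to polynomial threshold functions and to any class with a finite-dimensional linear representation.

The result concerns what PAC-Bayes can explain, and it does not give a practical certificate. The prior depends on the marginal distribution, as the lower bound of \cite{LM} allows, and we make no claim of computational efficiency. We also do not know whether the extra logarithmic factors can be removed.

\paragraph{Privacy.}
Our posterior is not differentially private. Lemma~\ref{lem:comp} compares it with the decoded distributions only up to a factor of $m^{O(d)}$, and it uses advice that depends on the whole sample. It is natural to ask whether $\tilde O(d\log^* n)$ examples also suffice for private learning of halfspaces. Such a result would have to use the geometry, because for general classes the private sample complexity is not polynomial in the VC dimension and $\log^*$ of the class size \cite{ST}.

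\paragraph{Other activations.}
The extension to networks relies on one feature of threshold units: a perturbed unit gives exactly the same output on the examples that it keeps. This fails for ReLU units. Whether PAC-Bayes matches the VC bound for ReLU networks, up to the same factors, remains open.

\end{document}
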